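\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib,geometry,enumitem}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{cond}[defi]{Condition}
\theoremstyle{plain}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\hell}{\mathscr{H}}
\newcommand{\variational}{\mathscr{V}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Hellinger Rate for Peaks Over a Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalised Pareto distribution is the standard model for the excesses of a random variable over a high threshold. Padoan and Rizzelli showed that, under a second-order von Mises condition, the error of this model in Hellinger distance is at most a constant multiple of the second-order rate function. We give a short proof, with an explicit constant, for every tail index and every second-order parameter. It compares hazard rates instead of densities, and uses only elementary calculus and Karamata's theorem. For a negative tail index, we also show that the original statement must be read as in its original proof: it fails if both densities are cut off at their lower end-points.
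\end{abstract}

\section{Introduction}

Extreme value theory supplies models for the tail of a distribution $F$ about which little is known. In the peaks over threshold (POT) approach, the excesses over a high level $t$ are rescaled and treated as a sample from a generalised Pareto (GP) distribution. Likelihood-based inference then calls for a bound on the error of this approximation at the level of densities.

The GP limit goes back to \citet{bdh74} and \citet{pickands75}. \citet{smith87} studied the approximation through the reciprocal hazard function $(1-F)/F'$ and its derivative, and also considered the Hellinger distance. Rates under second-order conditions were obtained by \citet{rw03} for distribution functions and by \citet{bdv21} in Wasserstein distance. The main theorem of \citet[Theorem 3.2]{pr24} bounds the Hellinger distance by a multiple of the rate function $|A|$, after a recentring if the tail index $\gamma$ is negative. A version without recentring, for $\gamma>-1/2$, is in \citet[Proposition 2.3]{pr25}. The proof in \citet{pr24} splits the Hellinger integral at a level that depends on $t$. Below that level it controls the density ratio by two lemmas, on a quantile remainder and on its derivative, which are proved in a supplement from estimates of \citet{rw03}. Above it, the two tails are bounded separately.

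The purpose of this article is to give a simpler proof of that theorem. We write the Hellinger integral exactly in terms of the two hazard rates. The reciprocal hazard of $F$ has derivative $\gamma+A$, and that of the GP distribution has derivative $\gamma$. They are compared by completing a square when $\gamma\geq0$, and by Karamata's theorem when $\gamma<0$. No truncation, Potter bound or expansion of the density ratio is needed.

The hazard formula is not new in substance. It is an elementary instance of the Hellinger process of a point process (\citealp{kls86}; \citealp[Ch.~IV]{js03}), and its infinitesimal form is the expression for Fisher information of \citet{ej90}. The completion of the square is the usual device for proving Hardy-type inequalities. In a related spirit, \citet{mps25} use Stein's method to bound the variational distance of maxima from a Fr\'echet law by a ratio of reverse hazard rates.

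Section \ref{sec:background} fixes the setting. Section \ref{sec:results} states the theorem and explains how it must be read when $\gamma<0$. Section \ref{sec:proofs} contains the proofs; that of the theorem occupies Sections \ref{sec:notation}--\ref{sec:mainproof}.

\section{Background}\label{sec:background}

Let $X$ have distribution function $F$, with upper end-point $x^*\leq\infty$, in the max-domain of attraction of the extreme value distribution with index $\gamma\in\mathbb{R}$. Let $U(v)=F^{\leftarrow}(1-1/v)$ be its tail quantile function. When $F$ has a density $f$ that is positive near $x^*$, set
$$
s(t)=\frac{1-F(t)}{f(t)},\qquad v=\frac{1}{1-F(t)},\qquad
l_t(x)=\frac{s(t)f(t+s(t)x)}{1-F(t)}.
$$
Set also $h_\gamma(x)=(1+\gamma x)^{-1/\gamma-1}$ if $1+\gamma x>0$ and $h_\gamma(x)=0$ otherwise, with $h_0(x)=e^{-x}$. On $(0,\infty)$, the function $l_t$ is the density of $(X-t)/s(t)$ given $X>t$, and $h_\gamma$ is the GP density. Both formulas also make sense slightly to the left of zero.

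The proof of the theorem uses one external result, Karamata's theorem \citep[Theorem 0.6(a)]{resnick07}: if $g$ is positive, measurable and regularly varying at infinity with index $\theta<-1$, then $g$ is integrable near infinity and
\begin{equation}\label{eq:karamata}
\int_v^\infty g(u)\diff u\sim\frac{v\,g(v)}{-\theta-1},\qquad v\to\infty.
\end{equation}

\section{Strong results for POT}\label{sec:results}

\subsection{Convergence rates}

We work under the assumption of \citet{rw03} and \citet{pr24}.

\begin{cond}\label{cond:SO}
The function $F$ is twice differentiable, with $f=F'>0$ on a left neighbourhood of $x^*$. The rate function
$$
A(v)=\frac{vU''(v)}{U'(v)}+1-\gamma
$$
is eventually of one sign and tends to zero, and $|A|$ is regularly varying with index $\rho\leq0$.\footnote{The positivity of $f$ is needed to define $A$. That $A\to0$ is part of the definition of a rate function in \citet[Section 2]{pr24}, and it also follows from the other assumptions. Indeed, by the mean value theorem, $\{U(4v)-U(2v)\}/\{U(2v)-U(v)\}=2^{\gamma+A(w)}$ for some $w\in(v,4v)$. The left side tends to $2^\gamma$ in the domain of attraction, and $A(v)=O(|A(w)|)$ by regular variation.}
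\end{cond}

Define the centring and the recentred density by
$$
c(t)=\begin{cases}0,&\gamma\geq0,\\ x^*-t+s(t)/\gamma,&\gamma<0,\end{cases}
\qquad \mu_t=\frac{c(t)}{s(t)},\qquad \tilde l_t=l_t(\,\cdot+\mu_t).
$$
The recentred excess $(X-t-c(t))/s(t)$, given $X>t$, has density $\tilde l_t$ on $(-\mu_t,\infty)$, and we put
\begin{equation}\label{eq:hell}
\hell^2(\tilde l_t;h_\gamma)=\int_{-\mu_t}^\infty\Big[\sqrt{\tilde l_t(x)}-\sqrt{h_\gamma(x)}\Big]^2\diff x.
\end{equation}
For $\gamma\geq0$ this is the usual squared Hellinger distance. For $\gamma<0$ it is the integral estimated in \citet[Section 4.3]{pr24}, which runs over all positive excesses and evaluates $h_\gamma$ by its formula. Other readings are settled in Proposition \ref{prop:endpoint}.

\begin{theo}\label{theo:main}
Assume Condition \ref{cond:SO}. Let $K=2$ if $\gamma\geq0$, and $K=1/(2\gamma^2)+1/(4\gamma^4)$ if $\gamma<0$. Then
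\begin{equation}\label{eq:main}
\limsup_{t\to x^*}\frac{\hell^2(\tilde l_t;h_\gamma)}{|A(v)|^2}\leq K.
\end{equation}
In particular, for any $c,\alpha_1,\alpha_2>0$ there is $t_0<x^*$ such that, for all $t\in[t_0,x^*)$,
$$
\frac{\hell^2(\tilde l_t;h_\gamma)}{K|A(v)|^2}\leq S(v):=1-|A(v)|^{\alpha_1}+4\exp\big(c|A(v)|^{\alpha_2}\big).
$$
\end{theo}

The last display is Theorem 3.2 of \citet{pr24}. It follows from \eqref{eq:main} because $S(v)\to5$. Their Corollary 3.3 is recovered in the same way from the next result.

\begin{cor}\label{cor:tv}
Under Condition \ref{cond:SO}, the variational distance $\variational_t$ between the law of the recentred excess and the GP law satisfies $\limsup_{t\to x^*}\variational_t/|A(v)|\leq2\sqrt K$.
\end{cor}

\subsection{The lower end-point when $\gamma<0$}

The recentring aligns the upper end-points of the two laws, but it separates their lower end-points, which become $-\mu_t$ and $0$. Let $J_t$ be the closed interval between these two points.

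\begin{prop}\label{prop:endpoint}
Assume Condition \ref{cond:SO} with $\gamma<0$. As $t\to x^*$, we have $\mu_t\sim A(v)/\{\gamma(\gamma+\rho)\}$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item Moving the lower limit in \eqref{eq:hell} to any other point of $J_t$, such as $0$, changes the integral by $O(|A(v)|^3)$. Hence Theorem \ref{theo:main} remains true.
\item If $\tilde l_t$ is set to zero below $-\mu_t$ and $h_\gamma$ is set to zero below $0$, the squared Hellinger distance over $\mathbb{R}$ is asymptotic to $|\mu_t|$. It is therefore not $O(|A(v)|^2)$.
\item Let $\hat l_t$ be the density of $(X-t)/\{|\gamma|(x^*-t)\}$ given $X>t$. Then
$$
\limsup_{t\to x^*}\frac{1}{|A(v)|^2}\int_0^\infty\Big[\sqrt{\hat l_t(x)}-\sqrt{h_\gamma(x)}\Big]^2\diff x\leq\frac{1}{2\gamma^2}.
$$
\end{enumerate}
\end{prop}

Thus the theorem holds whether one integrates over the support of the recentred excess or over that of the GP law. Under the reading in (b) it is false for every admissible $F$ with $\gamma<0$. Part (c) shows that the rate $|A(v)|$ does hold between the probability laws themselves, for every $\gamma<0$, if the upper end-points are aligned by rescaling instead of shifting.

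\section{Proofs}\label{sec:proofs}

\subsection{Additional notation}\label{sec:notation}

Throughout, $t$ is so close to $x^*$ that $f>0$ on $[t,x^*)$ and $A$ is bounded on $[v,\infty)$. For $x$ near $x^*$ write $u=1/(1-F(x))$, so that $x=U(u)$, and put $\eps(x)=A(u)$. Differentiating $1-F(U(u))=1/u$ gives $s(U(u))=uU'(u)$. This identity and its derivative yield
\begin{equation}\label{eq:s}
\frac{\mathrm{d}x}{s(x)}=\frac{\mathrm{d}u}{u},\qquad s'(x)=\gamma+\eps(x).
\end{equation}
On the scale of $X$, the functions $\tilde l_t$ and $h_\gamma$ become
$$
p(x)=\frac{f(x)}{1-F(t)},\qquad q(x)=\frac{1}{s(t)}\,h_\gamma\!\left(\frac{x-t-c(t)}{s(t)}\right),
$$
and \eqref{eq:hell} equals $\int_t^\infty(\sqrt p-\sqrt q)^2$. Let $P(x)=(\int_x^\infty p)^{1/2}$ and $Q(x)=(\int_x^\infty q)^{1/2}$. The hazard rates are then
$$
\frac{p}{P^2}=\frac1s,\qquad \frac{q}{Q^2}=\frac1m,\qquad\text{where } m(x)=s(t)+\gamma\{x-t-c(t)\}.
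$$
The function $m$ is positive on $[t,x^*)$; for $\gamma<0$ it equals $\gamma(x-x^*)$. Finally, set $r=\sqrt{s/m}$.

\subsection{An auxiliary result}

\begin{lem}\label{lem:hazard}
We have
$$
\int_t^\infty(\sqrt p-\sqrt q)^2\diff x=\{1-Q(t)\}^2+\mathcal I(t),\qquad
\mathcal I(t):=\int_t^{x^*}(r-1)^2\,\frac{PQ}{s}\diff x.
$$
\end{lem}

\begin{proof}
The hazard rates give
\begin{equation}\label{eq:PQ}
\sqrt{pq}=r\,\frac{PQ}{s},\qquad -2(PQ)'=(1+r^2)\,\frac{PQ}{s}.
\end{equation}
Since $P(t)=1$ and $PQ\to0$ at $x^*$, it follows that $\mathcal I(t)=2Q(t)-2\int_t^{x^*}\sqrt{pq}$. The left side of the claimed identity is $1+Q(t)^2-2\int_t^{x^*}\sqrt{pq}$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}\label{sec:mainproof}

Since $P=\sqrt{v/u}$, formulas \eqref{eq:s} and \eqref{eq:karamata} give
\begin{equation}\label{eq:R}
\mathcal R(t):=\int_t^{x^*}\eps^2\,\frac{P}{s}\diff x=\sqrt v\int_v^\infty\frac{A(u)^2}{u^{3/2}}\diff u\sim\frac{2A(v)^2}{1-4\rho}.
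\end{equation}
We compare $\mathcal I(t)$ with $\mathcal R(t)$.

\medskip
\noindent\textit{Case 1: $\gamma\geq0$.} Here $r(t)=Q(t)=1$ and $Q\leq1$. From $s'=\gamma+\eps$ and $m'=\gamma$ we get $2sr'=r\{\eps-\gamma(r^2-1)\}$. Together with \eqref{eq:PQ} and the inequality $2r(r-1)\eps\leq\eps^2+r^2(r-1)^2$, this gives
\begin{align*}
\big[2(r-1)^2PQ\big]'
&=\Big\{2r(r-1)\eps-2\gamma r(r+1)(r-1)^2-(1+r^2)(r-1)^2\Big\}\frac{PQ}{s}\\
&\leq\big\{\eps^2-(r-1)^2\big\}\frac{PQ}{s}.
\end{align*}
The function in square brackets is locally Lipschitz, nonnegative and zero at $t$. Integrating over $[t,x]$ and letting $x\uparrow x^*$, we obtain $\mathcal I(t)\leq\mathcal R(t)$. By Lemma \ref{lem:hazard}, $\hell^2(\tilde l_t;h_\gamma)\leq\mathcal R(t)$, and \eqref{eq:main} follows from \eqref{eq:R}.

\medskip
\noindent\textit{Case 2: $\gamma<0$.} Since $uU''(u)/U'(u)\to\gamma-1$, the function $U'$ is regularly varying with index $\gamma-1$. Hence $x^*<\infty$, and $s(x)=uU'(u)\to0$ as $x\to x^*$. The functions $m(x)=\gamma(x-x^*)$ and $r$ do not depend on $t$. The difference $s-m$ tends to zero at $x^*$ and has derivative $\eps$. As $A$ is eventually of one sign, \eqref{eq:karamata} applied to $|A|U'$ gives
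$$
s(x)-m(x)=-\int_u^\infty A(w)U'(w)\diff w\sim\frac{\eps(x)s(x)}{\gamma+\rho},\qquad x\to x^*.
$$
Dividing by $s$,
\begin{equation}\label{eq:r}
1-r^{-2}\sim\frac{\eps}{\gamma+\rho},\qquad\text{and so}\qquad r-1\sim\frac{\eps}{2(\gamma+\rho)}.
\end{equation}
Now $Q\leq Q(t)$, and $Q(t)=\{m(t)/s(t)\}^{-1/(2\gamma)}=r(t)^{1/\gamma}\to1$. Therefore
\begin{equation}\label{eq:neg}
\{1-Q(t)\}^2\sim\frac{A(v)^2}{4\gamma^2(\gamma+\rho)^2},\qquad
\mathcal I(t)\leq\frac{1+o(1)}{4(\gamma+\rho)^2}\,\mathcal R(t).
\end{equation}
Since $|\gamma+\rho|\geq|\gamma|$, Lemma \ref{lem:hazard} and \eqref{eq:R} give \eqref{eq:main}. \qed

\subsection{Proof of Proposition \ref{prop:endpoint}}

By definition $\mu_t=\{1-r(t)^{-2}\}/\gamma$, so the first assertion follows from \eqref{eq:r}.

On the scale of $X$, the interval $J_t$ has end-points $t$ and $t+c(t)=x^*+s(t)/\gamma$. Both tend to $x^*$ from below, and they are $s(t)|\mu_t|$ apart. At the first we have $s=s(t)$ and $P=1$; at the second, $m=s(t)$ and $Q=1$. Since $s'$ and $m'$ are bounded, $s/s(t)$ and $m/s(t)$ are $1+O(|\mu_t|)$ between these points. So are $P$ and $Q$, because $(\ln P^2)'=-1/s$ and $(\ln Q^2)'=-1/m$. From $p=P^2/s$ and $q=Q^2/m$ we conclude that
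\begin{equation}\label{eq:gap}
\tilde l_t=1+O(|\mu_t|),\qquad h_\gamma=1+O(|\mu_t|),\qquad\text{uniformly on }J_t.
\end{equation}
As $J_t$ has length $|\mu_t|$, this proves (a).

In (b), both densities vanish to the left of $J_t$. The integral to the right of $J_t$ is $O(|A(v)|^2)$ by Theorem \ref{theo:main}. Inside $J_t$ exactly one density is nonzero, so by \eqref{eq:gap} this interval contributes $|\mu_t|\{1+o(1)\}$.

In (c), the scaling constant is $m(t)$, and on the scale of $X$ the GP density becomes $h_\gamma((x-t)/m(t))/m(t)=q(x)/Q(t)^2$. This function has total mass one on $(t,\infty)$ and the same hazard rate as $q$. The calculation of Lemma \ref{lem:hazard} therefore shows that the integral equals $\mathcal I(t)/Q(t)$. The bound follows from \eqref{eq:R} and \eqref{eq:neg}. \qed

\subsection{Proof of Corollary \ref{cor:tv}}

The quantity $2\variational_t$ is the $L^1$ distance between the two probability densities, each set to zero off its support. By the Cauchy--Schwarz inequality, the region $x>\max(0,-\mu_t)$ contributes at most $2\hell(\tilde l_t;h_\gamma)$. If $\gamma\geq0$ there is no other contribution. If $\gamma<0$, then by \eqref{eq:gap} the interval $J_t$ contributes $|\mu_t|\{1+o(1)\}\leq\{1+o(1)\}|A(v)|/\gamma^2$. Since $1/\gamma^2\leq2\sqrt K$, the claim follows from Theorem \ref{theo:main}. \qed

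\end{document}
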